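# A sharp entropy condition for the supremum of a class of sums of functions of a stationary Gaussian sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a real stationary Gaussian sequence whose correlations are $q$-th power summable, $q\ge2$. Take a countable, uniformly bounded class of functions of Hermite rank at least $q$, with uniform entropy $O(\varepsilon^{-\alpha})$. We prove that the Breuer–Major central limit theorem holds uniformly over the class if $\alpha<4/q$, and that it can fail for every $\alpha>4/q$. In the second range we find the exact worst-case growth exponent of the supremum. We also prove a uniform form of the Dobrushin–Major–Taqqu theorem under a similar entropy condition. No mixing, bracketing or smoothness is assumed.

## 1. The question

Let $\xi_1,\xi_2,\dots$ be a stationary Gaussian sequence with standard normal marginal law $\gamma$ and correlations $r(j)$. For functions $f$ with $\int f\,d\gamma=0$ put
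$$S_n(f)=\frac1{\sqrt n}\sum_{j=1}^n f(\xi_j).$$
For one function the behaviour of these sums is classical. If $f\in L_2(\gamma)$ has Hermite rank at least $q$ and $\sum_j|r(j)|^q<\infty$, then $S_n(f)$ is asymptotically normal, by the theorem of Breuer and Major [6]. For more slowly decaying, regularly varying correlations one has the limit theorems of Dobrushin and Major [12] and Taqqu [19].

We ask **how large a class $\mathcal F$ may be if these theorems are to hold uniformly in $f\in\mathcal F$, with no further assumption on the sequence.**

For independent variables, Major [15, 16] splits such a problem into two parts. The *regular effects* concern a finite subclass and are handled by chaining. The *irregular effects* come from the functions left out. He controls them for classes with polynomially increasing covering numbers, and asks for methods that control them in other models and give new results there.

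In the present model the sequence may be deterministic, so the usual symmetrization and blocking arguments are unavailable. We shall see that Major's classes are nevertheless always admissible. For $q>2$, however, some classes that are admissible for every independent sample are not admissible here.

## 2. Definition of the entropy exponent and of the Hermite rank

Throughout, $\mathcal F$ is a countable class of Borel functions $f:\mathbb R\to[-1,1]$.

**Definition of the entropy exponent.** Let $\mathcal N(\varepsilon,\mathcal F,L_2(\nu))$ be the least number of $L_2(\nu)$-balls of radius $\varepsilon$, centred in $\mathcal F$, that cover $\mathcal F$. The class has *entropy exponent* $\alpha>0$ if, for some $A$,
$$\sup_\nu\log\mathcal N(\varepsilon,\mathcal F,L_2(\nu))\le A\varepsilon^{-\alpha},\qquad 0<\varepsilon\le1,$$
where $\nu$ runs over all probability measures.

A class with polynomially increasing covering numbers, in particular a Vapnik–Červonenkis class, has every positive entropy exponent. For independent samples, any $\alpha<2$ implies the uniform central limit theorem [21].

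**Definition of the Hermite rank.** Let $H_k$ be the Hermite polynomials, orthonormal in $L_2(\gamma)$, and put $c_k(f)=\int fH_k\,d\gamma$. The function $f$ has *rank at least $q$* if $c_k(f)=0$ for all integers $0\le k<q$. The number $q$ need not be an integer. We write $\|\cdot\|_2$ for the norm of $L_2(\gamma)$.

We shall need to raise the rank while keeping functions bounded. Given an integer $Q$, choose bounded functions $\psi_k$ with $c_l(\psi_k)=\delta_{kl}$ for $0\le k,l<Q$. Suitable polynomials multiplied by $1_{[-1,1]}$ will do. Put
$$\Pi f=f-\sum_{k<Q}c_k(f)\psi_k .$$
Then $\Pi f$ has rank at least $Q$, and $\|f-\Pi f\|_\infty\le C\|f\|_2$.

## 3. An example that locates the critical exponent

**Example.** Fix $q\ge2$, $\beta>2/q$ and a large integer $N$. Put $\varepsilon_l=N^{-l/\beta}$. Given numbers $U_{l,m}\in[0,1]$, let $\mu$ be the law of $\sum_{l\ge1}\varepsilon_lU_{l,M_l}$, where the $M_l$ are independent and uniform on $\{1,\dots,N\}$. Consider the Gaussian sequence with
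$$r(j)=\int\cos(j\lambda)\,\mu(d\lambda).$$
Measures of this type go back to Salem [17].

**Lower bound in this model.** *Let $q\ge2$, $\alpha>4/q$, $\eta>0$, and let $Q\ge q$ be an integer. The parameters of the Example can be chosen so that $\sum_j|r(j)|^q<\infty$ and the following holds. There is a class $\mathcal F$ with entropy exponent $\alpha$, even in the supremum norm, whose elements have rank at least $Q$, and*
$$P\Big(\sup_{f\in\mathcal F}S_n(f)\ge n^{\frac12-\frac2{q\alpha}-\eta}\Big)\to1 .$$

The reason is that $n$ observations have only about $n^{2/q}$ degrees of freedom. A family of roughly $\exp(n^{2/q})$ sets of tiny measure therefore has a member that contains the whole sample.

*Proof.* Choose $\beta>2/q$ and $\tau>0$ so that $\beta'=\beta(1+2\tau)$ satisfies $\beta'/\alpha<2/(q\alpha)+\eta$.

Take the $U_{l,m}$ independent and uniform on $[0,1]$. We have
$$|r(j)|\le\prod_l\Big|\frac1N\sum_{m=1}^Ne^{ij\varepsilon_lU_{l,m}}\Big| .$$
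The factors are independent and at most 1. If $j\varepsilon_l\ge\sqrt N$, the $l$-th average has mean of modulus at most $2N^{-1/2}$. By Hoeffding's inequality its $L_q$-norm is then at most $C_qN^{-1/2}$. There are at least $\beta\log_Nj-\beta/2-1$ such $l$. Hence
$$E|r(j)|^q\le C_N\,j^{-q\beta(1/2-\log_NC_q)}.$$
This is summable for large $N$. Fix a realization with $\sum|r(j)|^q<\infty$.

For every $l$, the measure $\mu$ is carried by $N^l$ intervals of length $\varepsilon_l$. It is therefore carried by $O(n^{\beta(1+\tau)})$ disjoint intervals of length at most $n^{-1-\tau}$. Write
$$\xi_j=\int\cos(j\lambda)\,dW_1+\int\sin(j\lambda)\,dW_2,$$
with independent white noises of intensity $\mu$. On each interval replace $e^{ij\lambda}$, $j\le n$, by its Taylor polynomial of degree $\lceil5/\tau\rceil$. This gives a vector $\xi'$ in a fixed subspace of $\mathbb R^n$ of dimension $O(n^{\beta(1+\tau)})$, with $E(\xi_j-\xi_j')^2\le n^{-10}$.

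Take an $(n^{-3}/2)$-net $\mathcal W_n$ of the ball of radius $n$ in this subspace, with $\log|\mathcal W_n|\le Cn^{\beta'}$. With probability tending to 1, some $w\in\mathcal W_n$ satisfies $|\xi_j-w_j|\le n^{-3}$ for all $j\le n$.

Put $A_w=\bigcup_j[w_j-n^{-3},w_j+n^{-3}]$. Then $\gamma(A_w)\le n^{-2}$, so $\|\Pi1_{A_w}-1_{A_w}\|_\infty\le C/n$. For a small constant $c>0$, let $\mathcal F$ consist of $0$ and the functions
$$c\,n^{-\beta'/\alpha}\,\Pi1_{A_w},\qquad w\in\mathcal W_n,\quad n=2,4,8,\dots$$
At most $\exp(C\varepsilon^{-\alpha})$ of them have supremum norm above $\varepsilon$. For an arbitrary sample size $n$, use the functions belonging to the next power of two. With probability tending to 1, one of them has $S_n(f)\ge c'n^{1/2-\beta'/\alpha}$. ∎

## 4. The Theorem and its Extension

The main result says that the Example is the worst case.

**Theorem.** *Let $q\ge2$ and $\sum_j|r(j)|^q<\infty$. Let $\mathcal F$ be a countable class of functions bounded by 1, of rank at least $q$, with entropy exponent $\alpha$.*

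*1.) If $\alpha<4/q$, then $(S_n(f))_{f\in\mathcal F}$ converges weakly in $\ell^\infty(\mathcal F)$ to a centred Gaussian process. This process has $\|\cdot\|_2$-uniformly continuous paths and covariance*
$$\sum_{k\ge q}c_k(f)c_k(g)\sum_{j\in\mathbb Z}r(j)^k .$$

*2.) If $\alpha\ge4/q$, then for every $\eta>0$*
$$E\sup_{f\in\mathcal F}|S_n(f)|\le C\,n^{\frac12-\frac2{q\alpha}+\eta},$$
*with $C$ independent of $n$.*

By Section 3, neither the threshold $4/q$ nor the exponent in 2.) can be improved. Part 1.) applies, for every $q$, to all classes of rank at least $q$ with polynomially increasing covering numbers.

**Extension of the Theorem.** *Let $\mathcal F$ be a countable class of functions bounded by 1, with entropy exponent $\alpha$.*

*1.) If $\sum_j|r(j)|<\infty$, the functions have mean zero and $\alpha<2$, then the conclusion of part 1.) of the Theorem holds with $q=1$.*

*2.) Let $r(j)=j^{-\beta}L(j)$ for large $j$, with $L$ positive and slowly varying. Let the functions have rank at least $m$, where $m\ge1$ is an integer and $0<m\beta<1$. Put $b_n^2=ES_n(H_m)^2$. If*
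$$\alpha<\frac4{m\max(1,2\beta)},$$
*then*
$$\frac1{b_n}\,E\sup_{f\in\mathcal F}\big|S_n(f)-c_m(f)S_n(H_m)\big|\to0 .$$
*Consequently $S_n(f)/b_n$ converges weakly in $\ell^\infty(\mathcal F)$ to $c_m(f)Z$, where $Z$ is the limit of $S_n(H_m)/b_n$ found in [12, 19].*

Write $T(f)=\sum_{i\le n}f(\xi_i)$. Both results rest on the decomposition
$$T(f)=\sum_{k<Q}c_k(f)T(\psi_k)+T(\Pi f). \tag{1}$$
The first part is finite-dimensional. For it we only need the following consequence of the Hermite expansion, where $r_{ij}=E\xi_i\xi_j$:
$$ET(g)^2\le\|g\|_2^2\sum_{i,j\le n}|r_{ij}|^m\qquad\text{if $g$ has rank at least } m. \tag{2}$$

For the second part stationarity plays no role. We assume only that $\xi_1,\dots,\xi_n$ are jointly Gaussian and standard, and that
$$\max_i\sum_{j=1}^n|r_{ij}|^q\le K,\qquad q\ge2. \tag{3}$$
From now on $Q=\lceil800q\rceil$.

**Proposition.** *Assume (3) with $K$ independent of $n$, and let $\mathcal F$ have entropy exponent $\alpha$. Then, for every $\eta>0$,*
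$$E\sup_{f\in\mathcal F}|T(\Pi f)|\le Cn^{\max(\frac12,\,1-\frac2{q\alpha})+\eta}. \tag{4}$$
*If $\alpha<4/q$, then also*
$$\lim_{\delta\to0}\limsup_{n\to\infty}\ n^{-1/2}E\sup_{f,g\in\mathcal F,\ \|f-g\|_2\le\delta}|T(\Pi(f-g))|=0. \tag{5}$$

In the proofs $n$ is large. Constants may depend on $q,K,A,\alpha$ and on fixed auxiliary parameters, but not on $n$ or on the moment order $p$.

We use one elementary fact repeatedly. If the covariance matrix of a Gaussian vector dominates $\operatorname{diag}(d_t)$, then the vector has the law of $\xi'+(\sqrt{d_t}\,Z_t)_t$, where the $Z_t$ are independent standard normal variables, independent of $\xi'$.

## 5. Control of the irregular effects

Choose unit vectors $x_1,\dots,x_n\in\mathbb R^n$ with $\langle x_i,x_j\rangle=r_{ij}$. Let $P_W$ denote orthogonal projection onto $W$.

**Lemma 1.** *If $\dim W\le d$, then $\#\{i:|P_Wx_i|\ge\delta\}\le Kd^{q/2}\delta^{-2q}$.*

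*Proof.* Let $I$ be this set, $m=|I|$, and $M=\sum_{i\in I}x_ix_i^{\mathsf T}$. By Hölder's inequality and (3),
$$m\delta^2\le\operatorname{tr}(P_WM)\le\sqrt d\Big(\sum_{i,j\in I}r_{ij}^2\Big)^{1/2}\le\sqrt d\,K^{1/q}m^{1-1/q}.\qquad∎$$

The next lemma does for our model what the estimate of [16] does for independent samples.

**Lemma 2.** *Let $1/n\le a\le1$ and $\Lambda=C_1a^{-\alpha}\log^2n$, with $C_1$ large enough. There is a map $\pi:\mathcal F\to\mathcal F$ with at most $e^\Lambda$ values such that*
$$\gamma(|f-\pi f|>a)\le n^{-5}\qquad\text{for all } f\in\mathcal F .$$
*Moreover, on the event $\{\max_i|\xi_i|\le2\sqrt{\log n}\}$, apart from a subset of probability at most $n^{-2}$,*
$$\#\{i:|f-\pi f|(\xi_i)>2a\}\le C\Lambda^{q/2}\qquad\text{for all } f\in\mathcal F .$$

*Proof.* Let $M(a,N)$ be the largest size of a subfamily of $\mathcal F$ whose members are pairwise more than $a$ apart in the supremum norm on some $N$ points. By [2, Lemma 3.5],
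$$\log M(a,N)\le C(1+v)\log^2(2N/a),$$
where $v$ is the fat-shattering dimension of $\mathcal F$ at margin $a/C$.

If $v$ points are shattered with margin $b$, then $e^{cv}$ functions of the class are pairwise $b$ apart in $L_2$ of the uniform measure on these points. The entropy assumption thus gives $v\le Ca^{-\alpha}$, and
$$\log M(a,N)\le Ca^{-\alpha}\log^2(2N/a). \tag{6}$$

Suppose that $M$ functions of $\mathcal F$ satisfy $\gamma(|f-g|>a)>n^{-5}$ pairwise. With positive probability, $\lceil2n^5\log M\rceil$ independent points of law $\gamma$ separate all the pairs. Then (6) gives $\log M\le\Lambda$. A maximal such family defines $\pi$.

Put $k=\lceil2\Lambda\rceil$. We may assume $k\le n$, since otherwise the last assertion is trivial. For a value $g$ of $\pi$, let $B_g\subset\mathbb R^k$ consist of the $k$-tuples on which some $f$ with $\pi f=g$ satisfies $|f-g|>2a$ at every coordinate.

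Take $N=n^5$ independent points of law $\gamma$. For each $k$-subset $I$ of them that lies in $B_g$, let $f_I$ be the first such function in a fixed enumeration of $\mathcal F$. It depends only on the points of $I$. With conditional probability at least $(1-1/N)^N\ge1/4$, we have $|f_I-g|\le a$ at all the other points. The functions $f_I$ with this last property are pairwise more than $a$ apart on the sample. Therefore
$$\gamma^k(B_g)\le4M(a,N)\Big/\binom Nk\le4e^\Lambda n^{-4k}.$$

By Lemma 1, any set of more than $4^qKk^{q/2}$ indices contains $k$ indices such that each of their vectors has projection of length less than $1/2$ on the span of the preceding ones. Their Gram determinant is at least $(3/4)^k$. On the cube $[-2\sqrt{\log n},2\sqrt{\log n}]^k$, the joint density of these $k$ variables is therefore at most $(2n^2)^k$ times that of $\gamma^k$. A union bound over $g$ and over the indices bounds the exceptional probability by
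$$e^\Lambda\cdot n^k\cdot(2n^2)^k\cdot4e^\Lambda n^{-4k}\le4(2e/n)^k\le n^{-2}.\qquad∎$$

## 6. The regular effects: moments of low order

For the coarse levels of the chaining we need an estimate with no loss in the main term.

**Lemma 3.** *Let $|h|\le1$, let $h$ have rank at least $Q$, and let $p\le n^{1/(400q)}$ be even. Then*
$$(ET(h)^p)^{1/p}\le C\big(\sqrt{np}\,\|h\|_2+n^{2/5}\big).$$

*Proof.* Put $\theta=n^{-1/(100q)}$. Then $p\le\theta^{-1/4}$ and $\theta^{Q/4}\le n^{-2}$. Expand $ET(h)^p$ as a sum over tuples $(i_1,\dots,i_p)$.

*Classification of positions.* Join two positions $t,u$ if $|r_{i_ti_u}|>\theta$. Call the positions in components of size at least three *bad*. Call a component of size two a *strong pair* if its correlation exceeds $1/2$ in modulus, and a *weak pair* otherwise.

Let $V$ be the span of the vectors at the bad positions and in the strong pairs. As long as some other position has $|P_Vx_{i_t}|\ge\theta$, declare it bad, together with its partner if it has one, and enlarge $V$. Let $U$ be the set of positions in the surviving singletons and weak pairs.

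*The contribution of one tuple.* For $t\in U$ let $\varrho_t=|r_t|+\sqrt\theta$, where $r_t$ is the correlation within its pair, and $r_t=0$ for a singleton. Given the variables outside $U$, the conditional covariance of those in $U$ dominates
$$\operatorname{diag}(1-|r_t|-p\theta-p\theta^2)\ge\operatorname{diag}(1-\varrho_t).$$
So we may write $\xi_{i_t}=\sqrt{\varrho_t}\,Y_t+\sqrt{1-\varrho_t}\,Z_t$ for $t\in U$, with the $Z_t$ independent of each other and of everything else. Integrating out $Z_t$ replaces $h(\xi_{i_t})$ by $h_t(Y_t)$, where
$$|h_t|\le1,\qquad\|h_t\|_2\le\varrho_t^{Q/2}\|h\|_2 .$$

Now take absolute values and bound the bad factors by 1. In every pair use $|ab|\le(a^2+b^2)/2$. We obtain an average of products with one standard Gaussian variable for each singleton or pair. The mutual correlations of these variables are at most $\sqrt\theta$. Their correlation matrix is thus at most $sI$, where $s=1+1/\log n$.

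Under this condition, [8, Theorem 1] states that $E\prod u_t(Y_t)\le\prod\|u_t\|_{L_s(\gamma)}$ for nonnegative $u_t$. If $0\le u\le1$, then $\|u\|_{L_s}\le e^2(\|u\|_{L_1}+n^{-2})$. The tuple therefore contributes at most
$$\prod_{\text{singletons}}Cn^{-2}\ \prod_{\text{pairs }\{t,u\}}C\big(|r_{i_ti_u}|^Q\|h\|_2^2+n^{-2}\big).$$

*Summation.* The types of the positions can be chosen in $C^p$ ways, and $2m$ positions can be paired in at most $p^m$ ways. Summing over the values gives at most $C$ for a singleton and $C(n\|h\|_2^2+1)$ for a pair.

Given these values, reveal the $b$ bad positions in a suitable order, which can be specified in at most $p^b$ ways. Each is of one of three kinds.

- It is the first position of a component of size at least three. There are at most $b/3$ of these, each with at most $n$ values.
- It is adjacent to an earlier position. It then has at most $pK\theta^{-q}$ values.
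- It is close to the current space $V$. By Lemma 1 it then has at most $Kp^{q/2}\theta^{-2q}$ values.

There are thus at most $(Cn^{2/5})^b$ choices for the bad positions. Hence
$$ET(h)^p\le C^p\Big(\sqrt{p(n\|h\|_2^2+1)}+n^{2/5}\Big)^p .\qquad∎$$

## 7. The regular effects: large finite classes

The exponent $4/q$ comes from the following inequality.

**Lemma 4.** *Let $p\ge1$, and let $\mathcal H$ consist of at most $e^p$ functions bounded by 1, of rank at least $q$. Then, for every $\eta>0$,*
$$E\max_{h\in\mathcal H}|T(h)|\le Cn^{1/2+\eta}p^{q/4}.$$

We may assume $p\le n^{2/q}/4$, since otherwise the bound $|T(h)|\le n$ suffices.

### Removal of the low frequencies

Fix a real Schwartz function $\kappa$ whose Fourier transform equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\omega=\log n$ and $\kappa_\omega(x)=\omega\kappa(\omega x)$. Split
$$h=u+v,\qquad u=h*\kappa_\omega .$$
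Both parts are bounded by a constant.

Let $\varphi_\sigma$ be the centred normal density with variance $\sigma^2$. The Fourier transform of $\varphi_\sigma-\varphi_\sigma*\kappa_\omega$ vanishes on $[-\omega,\omega]$. For fixed $\sigma$, this transform and its derivative have $L_2$-norm $O(e^{-\sigma^2\omega^2/4})$. The same bound follows for the $L_1$-norm of the function itself. So for any fixed $\sigma_0>0$ and $M$, and large $n$,
$$\|v*\varphi_\sigma\|_\infty\le n^{-M}\qquad(\sigma\ge\sigma_0). \tag{7}$$

For $k<q$ we have $c_k(u)=-c_k(v)$. This is a constant multiple of $(v*\varphi_1)^{(k)}(0)$, hence $O(1/n)$ by (7). For every $k$, Bernstein's inequality $\|u^{(k)}\|_\infty\le(2\omega)^k\|u\|_\infty$ gives
$$|c_k(u)|=\frac{|Eu^{(k)}(\xi_1)|}{\sqrt{k!}}\le C\min\Big(1,\frac{(2\omega)^k}{\sqrt{k!}}\Big).$$
These bounds sum to $O(\omega^2)$. By (2), $E|T(H_k)|$ is at most $\sqrt{Kn}$ for $k\ge q$, and at most $n$ for all $k$. Therefore
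$$E\max_{h}|T(u)|\le C\sqrt n\log^2n .$$

It remains to treat the functions $v$. After division by a constant, assume $|v|\le1/2$.

### The case $2\le q\le4$

Put $\lambda=n^{1-2/q}$ and $\tau=n^{-\eta/(q+1)}$. Let $R=(r_{ij})$. By (3), $(R^2)_{ii}\le K\lambda$.

Split $R=R_1+R_2$ spectrally, with $R_2$ carrying the eigenvalues above $K\lambda/\tau$. Then $(R_2)_{ii}\le\tau$, so all entries of $R_2$ are at most $\tau$ in modulus.

Obtain $B$ from $R_1$ by replacing with zero the entries at which $|r_{ij}|>\tau$. These include the diagonal. The matrix $B$ has entries of modulus at most $2\tau$ and columns of length at most $\sqrt{K\lambda}$, and
$$\|B\|\le K\lambda/\tau+K\tau^{-q}.$$

We use Tropp's inequality [20, Theorem 1.1]. Let $B$ be symmetric with zero diagonal, and let the set $J$ contain each index independently with probability $\theta$. Then the principal submatrix $B_J$ satisfies
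$$E\|B_J\|\le C\Big(\max_{i,j}|B_{ij}|\log n+\max_j|Be_j|\sqrt{\theta\log n}+\theta\|B\|\Big).$$

Take
$$\theta=\tau^{q+1}\min\big(\sqrt{p/n},\,1/\lambda\big).$$
Let $J''$ consist of those $i\in J$ for which $|r_{ij}|>\tau$ for some other $j\in J$. Call $J$ *good* if
$$\|B_J\|\le\tfrac14\qquad\text{and}\qquad|J''|\le k_0:=16K\theta^2n\tau^{-q}.$$
Subsets of good sets are good. By Tropp's and Markov's inequalities, a random set of density $2\theta$ is good with probability at least $1/2$. The same is then true whenever the independent inclusion probabilities are at most $2\theta$.

If $J$ is good, then $R_{J\setminus J''}\ge(1-\tau-\frac14)I\ge\frac12I$. By (7),
$$E\prod_{i\in J}(1+v(\xi_i))\le2^{k_0}(1+1/n)^n .$$
On the other hand, fix the sample and average over a set $J$ of density $\theta$. Then
$$E_J\Big[1_{\{J\text{ good}\}}\prod_{i\in J}(1+v(\xi_i))\Big]=\tilde P(J\text{ good})\prod_{i=1}^n(1+\theta v(\xi_i)).$$
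Under $\tilde P$ the indices are included independently, with probabilities
$$\frac{\theta(1+v(\xi_i))}{1+\theta v(\xi_i)}\le2\theta .$$
The average is therefore at least $\frac12\exp(\theta T(v)-\theta^2n)$.

The same argument applies to $-v$, so $Ee^{\pm\theta T(v)}\le C\exp(C\theta^2n\tau^{-q})$. It follows that
$$E\max|T(v)|\le\frac{Cp}\theta+C\theta n\tau^{-q}\le Cn^\eta\big(\sqrt{np}+p\,n^{1-2/q}\big).$$
Both terms in the bracket are at most $\sqrt n\,p^{q/4}$, since $2\le q\le4$ and $p\le n^{2/q}$.

### The case $q\ge4$

It suffices to prove $(ET(v)^p)^{1/p}\le Cn^{1/2+\eta}p^{q/4}$ for even $p\le n^{2/q}$. Fix $\delta=\min(1/6,\eta/8)$.

For a tuple $(i_1,\dots,i_p)$ write $z_t=x_{i_t}$. Call the tuple *tied* if there is a vector $a\in\mathbb R^p$ with
$$\#\{t:|a_t|<1\}\le\delta p,\qquad\Big|\sum_ta_tz_t\Big|\le2\delta^2\sqrt p. \tag{8}$$
The moment bound follows at once from the next two claims.

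**Claim A.** *If the tuple is not tied, then $|E\prod_tv(\xi_{i_t})|\le n^{-p}$.*

*Proof.* Let $\Gamma$ be the Gram matrix of the $z_t$. Put $\delta'=\delta/12$ and $s=\delta^5/9$. By the minimax theorem,
$$\max\Big\{\sum_td_t:\ 0\le d_t\le s,\ \operatorname{diag}(d_t)\le\Gamma\Big\}=\inf_{Y\ge0}\Big\{\operatorname{tr}(\Gamma Y)+s\sum_t(1-Y_{tt})_+\Big\}.$$

Suppose that some $Y$ gives a value below $\delta'sp$. Let $a$ be a centred Gaussian vector with covariance $Y/\delta'^2$. At most $2\delta'p$ diagonal entries of $Y$ are below $1/2$. Hence
$$E\,\#\{t:|a_t|<1\}\le4\delta'p,\qquad E\Big|\sum_ta_tz_t\Big|^2\le\frac{sp}{\delta'} .$$
With positive probability neither quantity exceeds three times its bound. This gives (8), a contradiction.

So the maximum is at least $\delta'sp$. For a maximizer, at least $\delta'p/2$ positions have $d_t\ge\delta's/2$. Integrate out the independent components $\sqrt{d_t}Z_t$ and apply (7) with $M=2/\delta'$. ∎

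**Claim B.** *There are at most $(Cn^{1/2+8\delta}p^{q/4})^p$ tied tuples.*

The idea is that about half of the entries of a tied tuple can be chosen from short lists determined by the other entries.

*Proof. Step 1: a test vector.* Let $V$ be a subspace. Let $z_1,z_2,\dots$ be a sequence of at most $p$ of the vectors $x_i$, all with $|P_Vz_m|<\delta$, and let $\epsilon_m$ be signs. Fix an even integer $b\ge q/\delta$ and put
$$\Psi(y)=\sum_i\langle x_i,y\rangle^b,\qquad G(y)=\sum_i\langle x_i,y\rangle^{b-2}x_ix_i^{\mathsf T}.$$
Let $C_b$ be such that
$$(s+t)^b\le s^b+bs^{b-1}t+C_b(s^{b-2}t^2+t^b)\qquad\text{for all real } s,t .$$

Start with $y=0$. At step $m$ let $W$ be the span of the following vectors:

- $y$, $\nabla\Psi(y)$ and $z_1,\dots,z_{m-1}$;
- all $x_i$ with $|\langle x_i,y\rangle|\ge\delta$;
- eigenvectors of $G(y)$ for its $D_m=\lceil C_bmn^{2/b}\rceil$ largest eigenvalues, chosen by a fixed rule (all of them if $D_m\ge n$).

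Let $W'=(V+W)\cap V^\perp$. If $|P_{W'}z_m|\ge\delta$, call the step *constrained* and leave $y$ unchanged. Otherwise call it *free* and replace $y$ by
$$y+\epsilon_m\tilde z,\qquad\tilde z=P_{(V+W)^\perp}z_m .$$

We claim that the final vector satisfies
$$y\perp V,\qquad|y|^2\le p,\qquad\max_i|\langle x_i,y\rangle|\le1+\delta, \tag{9}$$
$$\epsilon_m\langle y,z_m\rangle\ge1-2\delta\quad\text{for every free step } m. \tag{10}$$

Each increment has length at most 1 and is orthogonal to $V$ and to the current $y$. An inner product $\langle x_i,y\rangle$ never changes once its modulus has reached $\delta$. This gives (9).

Before a free step $|\langle y,z_m\rangle|<\delta$, since otherwise $z_m\in W$ and $|P_{W'}z_m|^2>1-\delta^2$. At that step $\langle\tilde z,z_m\rangle\ge1-2\delta^2$, and later increments are orthogonal to $z_m$. This gives (10).

Next we bound $\dim W$. The Gram matrix of the tensors $x_i^{\otimes b/2}$ has norm at most $K$ by (3), so $\Psi(\tilde z)\le K$. By the choice of $W$ and Hölder's inequality,
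$$\langle G(y)\tilde z,\tilde z\rangle\le\frac{\operatorname{tr}G(y)}{D_m}\le\frac{n^{2/b}(1+\Psi(y))}{D_m}.$$
Since $\tilde z\perp\nabla\Psi(y)$, the value $\Psi_m$ after step $m$ satisfies
$$1+\Psi_m\le\Big(1+\frac1m\Big)(1+\Psi_{m-1})+C_bK .$$
Dividing by $m+1$ and summing gives $\Psi_m\le Cm\log(2m)$. At most $\delta^{-b}\Psi(y)$ indices have $|\langle x_i,y\rangle|\ge\delta$. Thus $\dim W\le Cmn^{2/b}$ at step $m$.

The space $W'$ is determined by $V$ and by the earlier vectors and signs. Given these, Lemma 1 shows that
$$\text{a constrained $m$-th step has at most } Cm^{q/2}n^\delta \text{ possible values.} \tag{11}$$

*Step 2: decomposition of a tied tuple.* Fix $a$ as in (8). We process the positions in stages. At each moment $V$ is the span of the processed vectors and $U$ is the set of unprocessed positions. Repeat the following operations.

(i) As long as some $t\in U$ has $|P_Vz_t|\ge\delta$, process the least such $t$ and call it *absorbed*.

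(ii) If now $|U|\le3\delta p$, stop and call these positions *left over*.

(iii) Otherwise extract a *group* $S\subset U$ as described below, process it, and return to (i).

To extract the group, put $w_t=|a_t|$ and $w^*=\max_Uw_t$. By (8), $\sum_Uw_t\ge2\delta p$. Let $l^*=O(\log n)$ be the least integer with $(1+\delta)^{-l^*}\le\delta/p$. Give $t\in U$ level $l<l^*$ if
$$w^*(1+\delta)^{-l-1}<w_t\le w^*(1+\delta)^{-l},$$
and level $l^*$ if there is no such $l$.

Order $U$ by level, and within a level by position. Run Step 1 in this order, with the signs of the $a_t$. Put $\sigma_t=1$ at free positions and $\sigma_t=-1$ at constrained ones. By (8), (9) and (10),
$$\sum_Uw_t(\sigma_t-2\delta)\le\Big\langle y,\sum_{t=1}^pa_tz_t\Big\rangle\le2\delta^2p\le\delta\sum_Uw_t .$$

Let $w_t'=w^*(1+\delta)^{-l}$ at level $l<l^*$, and $w_t'=0$ at level $l^*$. Then
$$\sum_U|w_t-w_t'|\le2\delta\sum_Uw_t,\qquad\sum_Uw_t'\ge(1-\delta)\sum_Uw_t .$$
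Hence $\sum_Uw_t'(\sigma_t-6\delta)\le0$.

The function $w'$ is a positive combination of the indicators of the nonempty sets $\{t:\operatorname{level}(t)\le l\}$, $l<l^*$. One of these sets, $S$, therefore has at most $(\frac12+3\delta)|S|$ free positions. This is the group. It is an initial segment of the order, so the run of Step 1 on $S$ does not involve $U\setminus S$.

Let $s=|S|$. Suppose that $V$ and the positions, levels, signs and labels (free or constrained) of $S$ are given. By (11), and since $s^{q/2}\le n$, the number of possible values of the group is at most
$$\big(Cn^{1/2+4\delta}s^{q/4}\big)^s. \tag{12}$$

*Step 3: counting.* The set $\{i:|P_Vx_i|\ge\delta\}$ grows with $V$. By Lemma 1 it never has more than $Cp^{q/2}$ elements. Number its elements in the order in which they enter it, breaking ties by index.

We record the following data:

- the type of each position;
- the values at the left-over positions;
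- the serial number of the value at each absorbed position;
- the ordered list of groups, with their positions, levels, signs, labels and values.

These data determine the tuple. Indeed, a position whose value lies in the current list during operation (i) is absorbed in that same operation. So a decoder can replay (i) by repeatedly taking the least unprocessed absorbed position whose serial number has already been assigned. When none is left, it reads the next group.

We now count the possible data. The types, group sizes, levels, signs and labels can be chosen in $(C\log n)^p$ ways. The left-over values can be chosen in $n^{3\delta p}$ ways. An absorbed position contributes $Cp^{q/2}\le C\sqrt n\,p^{q/4}$.

Positions can be distributed among groups of sizes $s_1,s_2,\dots$ in at most $\prod_l(ep/s_l)^{s_l}$ ways. By (12), a position in a group of size $s$ thus contributes
$$C\,\frac ps\,n^{1/2+4\delta}s^{q/4}\le Cn^{1/2+4\delta}p^{q/4},$$
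where we used $q\ge4$. Multiplying these bounds proves Claim B, and with it Lemma 4. ∎

## 8. Proof of the Theorem and of its Extension

*Proof of the Proposition.* Put $a_j=2^{-j}$, and fix $j_0<J$ with $a_J\ge1/n$. Let $\pi_j$ and $\Lambda_j$ be given by Lemma 2 for $a=a_j$.

Let $\ell_j(f)$ be $\pi_jf-\pi_{j-1}f$ truncated to $[-6a_j,6a_j]$. Put
$$f^*=\pi_{j_0}f+\sum_{j_0<j\le J}\ell_j(f),\qquad E_j=\{|f-\pi_jf|>2a_j\}.$$
At a given point no truncation occurs before the first $j$ for which the point lies in $E_j$. Consequently
$$|f-f^*|\le2a_J+8\cdot1_{E_{j_0}}+16\sum_{j_0<j\le J}a_j1_{E_j}.$$
In particular $\|f-f^*\|_2\le Ca_J$.

The conclusions of Lemma 2 hold at all levels with probability at least $1-C/n$. Since $|T(\Pi(f-f^*))|\le Cn$ always,
$$E\sup_f|T(\Pi(f-f^*))|\le C\Big(na_J+\Lambda_{j_0}^{q/2}+\sum_{j_0<j\le J}a_j\Lambda_j^{q/2}\Big).$$

There are at most $e^{2\Lambda_j}$ functions $\Pi\ell_j(f)$, and each is bounded by $Ca_j$. Apply Lemma 4 to them and absorb the logarithms. For every $\eta>0$ we get
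$$E\sup_f|T(\Pi(f-\pi_{j_0}f))|\le Cn^\eta\Big(na_J+a_{j_0}^{-\alpha q/2}+\max_{j_0\le j\le J}\big[a_j^{1-\alpha q/2}+\sqrt n\,a_j^{1-\alpha q/4}\big]\Big). \tag{13}$$

To prove (4), take $j_0=0$ and $a_J\asymp n^{-\min(1/2,\,2/(q\alpha))}$, and apply Lemma 4 also to the functions $\Pi\pi_0f$.

To prove (5), let $\zeta=1-\alpha q/4>0$ and $c=1/(2000q)$. Take
$$a_{j_0}\asymp n^{-c},\qquad a_J\asymp n^{-(1+\zeta)/2}.$$
Every term in the bracket of (13) is smaller than $\sqrt n$ by a positive power of $n$. For small $\eta$ the right side of (13) is thus $o(\sqrt n)$. Also $\|f-\pi_{j_0}f\|_2\le2a_{j_0}$.

It remains to treat the finite class $\mathcal F_0=\pi_{j_0}\mathcal F$. Since $\alpha<2$, we have $\log|\mathcal F_0|\le n^{3c}$. Consider $M$ functions $\Pi(f-g)$ with $\|f-g\|_2\le\varepsilon$ and $\log M\le Cn^{3c}$. Lemma 3, with $p\asymp\log(2M)$, gives
$$E\max|T(\Pi(f-g))|\le C\big(\varepsilon\sqrt{n\log(2M)}+n^{2/5}\big).$$

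Chain from $\mathcal F_0$ through $L_2(\gamma)$-nets of $\mathcal F$ with dyadic radii between $a_{j_0}$ and $\delta$. This yields
$$E\sup_{f,g\in\mathcal F_0,\ \|f-g\|_2\le2\delta}|T(\Pi(f-g))|\le C\sqrt n\big(\delta^{1-\alpha/2}+a_{j_0}^{1-\alpha/2}\log n\big)+Cn^{2/5}\log n,$$
and (5) follows. ∎

*Proof of the Theorem.* Only the terms with $k\ge q$ occur in the sum in (1). For them $ET(\psi_k)^2\le Cn$ by (2), and $|c_k(f)-c_k(g)|\le\|f-g\|_2$. Part 2.) now follows from (4).

If $\alpha<4/q$, then (1) and (5) show that $S_n$ is asymptotically equicontinuous on the totally bounded space $(\mathcal F,\|\cdot\|_2)$. The finite-dimensional distributions converge by the Breuer–Major theorem, applied to linear combinations. These two facts give weak convergence in $\ell^\infty(\mathcal F)$ to a limit with uniformly continuous paths [21, Section 1.5]. ∎

*Proof of the Extension.* In part 1.), condition (3) holds with $q=2$, and $ET(\psi_k)^2\le Cn$ for all $1\le k<Q$. The preceding argument applies without change.

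In part 2.), the assumption on $\alpha$ lets us choose $q\ge2$ with
$$q>\frac1\beta,\qquad\frac2{q\alpha}>\frac{m\beta}2 .$$
Then (3) holds and $Q>m$. We have $\sqrt n\,b_n=n^{1-m\beta/2+o(1)}$, so (4) gives $E\sup_f|T(\Pi f)|=o(\sqrt n\,b_n)$.

The functions $\psi_m-H_m$ and $\psi_k$, $m<k<Q$, have rank at least $m+1$. By (2), their sums have second moment at most
$$C\sum_{i,j\le n}|r(i-j)|^{m+1}=o(nb_n^2).$$
Inserting these estimates in (1) completes the proof. ∎

## 9. Earlier work and remarks on the method

The closest earlier results concern special classes or assume bracketing. Dehling and Taqqu [11] proved the uniform reduction principle for empirical distribution functions. Csörgő and Mielniczuk [10] proved the corresponding central limit theorem under the Breuer–Major condition. Arcones [3] and Buchsteiner [7] treated classes of functions under bracketing conditions. Such conditions are of a different kind from ours, since a Vapnik–Červonenkis class need not satisfy any quantitative bracketing bound.

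For general Vapnik–Červonenkis classes, Arcones and Yu [4] proved central limit theorems under absolute regularity, which our sequences need not have. Adams and Nobel [1] proved the uniform law of large numbers, without a rate, for all ergodic sequences. To our knowledge, the dependence of the critical entropy exponent on $q$ has not been observed before.

Several ideas in the proof have known sources.

- The separation of regular and irregular effects follows Major [15, 16].
- The counting of $k$-tuples in Lemma 2 is a version of the Clarkson–Shor argument [9].
- Moment bounds of fixed order related to Lemma 3 are due to Taqqu [18] and to Bardet and Surgailis [5]. They require correlations below about $1/p$, whereas we need orders $p$ as large as $n^{2/q}$.
- The test vector in Claim B borrows two devices from discrepancy theory: freezing constraints that have become large [14], and moving orthogonally to the gradient and the leading eigenvectors of a potential [13].

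Some questions remain. At $\alpha=4/q$ the Theorem gives only the bound $O(n^\eta)$ for every $\eta>0$, and we do not determine the finer behaviour there. Unbounded classes and vector-valued sequences are not treated. We also do not claim that the entropy condition in part 2.) of the Extension is necessary.
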